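# On the Critical Width of Predictive Coding Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive coding (PC) trains a network with local updates, and its gradients approach those of backpropagation (BP) when the width $N$ far exceeds the depth $L$. We ask whether this makes the two algorithms arrive at the same network. For linear networks trained on noisy labels by stochastic gradient descent (SGD), with small learning rate $\eta$ and batch size $B$, it does not. Once the data are fitted, sampling noise moves the weights towards flat minima, while the $O(1/N)$ correction of PC pushes against it. We prove that this competition has a sharp critical width $N_c$. Above it there is exactly one stable profile of feature norms across layers. Below it there is no equilibrium, and the sharpness diverges along every trajectory of the limiting dynamics. At large depth, $N_c$ is an explicit multiple of $(B/\eta)L^2$ for multi-layer perceptrons and of $(B/\eta)L^4/\log^2L$ for residual networks. The stable profile is a catenoid, the shape of a soap film between two rings, and $N_c$ is the width at which the film breaks.

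## 1. Introduction

If two learning rules compute almost the same gradients, do they learn the same network? The question matters for predictive coding (PC), whose standing as a local substitute for backpropagation (BP) rests largely on comparisons of gradients (Whittington & Bogacz, 2017; Ishikawa et al., 2024).

Innocenti, Achour & Bogacz (2026) recently tied this comparison to the shape of the network. Under the mean-field parameterisation, a linear PC network (PCN) learns on the BP loss divided by $1+\Theta(L/N)$. The two gradients therefore agree when $N\gg L$. Their experiments used short runs, and they left training to convergence for future work.

Long runs bring in a second effect. The minimisers of the loss form a manifold, along which the mean BP gradient vanishes. Motion along it is governed by weak forces, notably a drift towards flat minima caused by sampling noise (Blanc et al., 2020; Li et al., 2022). A correction that is negligible next to the gradient can still overpower this drift. We therefore ask:

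***How wide must a PCN be for stochastic training to settle, and does it settle where BP does?***

We answer this for linear networks at small learning rate. Section 3 derives the long-run dynamics, Section 4 proves that they have a critical width, and Section 5 computes it at large depth. Related work and all proofs are in Appendix A.

### 1.1 Summary of contributions

- We show that PC follows a deterministic flow on the minimisers, with an error bound uniform in width and batch size. The flow differs from that of BP through one number, $\rho=2B/(\eta N)$ (Theorem 1).
- We classify its equilibria and prove a sharp transition between stability and divergent sharpness (Theorem 2). The divergence occurs while the PC and BP minibatch gradients still agree (Corollary 1).
- We bound the critical width and the stable feature norms by catenoids at finite depth (Theorem 3). This gives their large-depth asymptotics, with constants, for multi-layer perceptrons (MLPs) and residual networks (Corollary 2).

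## 2. Background

### 2.1 Networks and data

We use the mean-field parameterisation of Innocenti et al. (2026) with $\gamma_0=1$. We divide all weights and hidden activities by $\sqrt N$ and absorb their factor $1/\sqrt D$ into the input. For $L\ge3$, the network is

$$f(x)=A_L\cdots A_1x,\qquad A_1=\theta_1\in\mathbb R^{N\times D},\qquad A_L=\theta_L\in\mathbb R^{1\times N}.$$

The other layers are $A_\ell=\theta_\ell$ for MLPs and $A_\ell=I+\theta_\ell/\sqrt L$ for residual networks. All entries of $\theta$ are initialised independently from $\mathcal N(0,1/N)$. Put $r=1$ for MLPs and $r=1/L$ for residual networks. The relative learning rates of the matrices $A_\ell$ are $r_1=r_L=1$ and $r_\ell=r$ otherwise.

Inputs are bounded, with $\Sigma=\mathbb E[xx^\top]\succ0$. Labels are $y=\beta\cdot x+\sigma\xi$, where $\beta\neq0$ and $\sigma>0$. The noise $\xi$ is bounded and independent of $x$, with mean zero and variance one. We write $b^2=\beta^\top\Sigma\beta$.

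The feature and gradient kernels are

$$\Phi_\ell=\mathbb E\|A_\ell\cdots A_1x\|^2,\qquad G_\ell=\|g_\ell\|^2,\qquad g_\ell=(A_L\cdots A_{\ell+1})^\top,$$

with $\Phi_0=\operatorname{tr}\Sigma$ and $G_L=1$. In the original units, $\Phi_\ell$ is the mean squared activity of a neuron in hidden layer $\ell$.

### 2.2 Predictive coding networks

For one example, with $z_0=x$, PC minimises the energy

$$\frac N2\sum_{\ell=1}^{L-1}\|z_\ell-A_\ell z_{\ell-1}\|^2+\frac12(y-A_Lz_{L-1})^2$$

over the activities, and then takes a gradient step in the weights. In terms of the errors $e_\ell=z_\ell-A_\ell z_{\ell-1}$, the output error is $y-f(x)-\sum_\ell g_\ell\cdot e_\ell$. Minimising over the $e_\ell$ gives the equilibrated energy of Innocenti et al. (2024):

$$\hat{\mathcal F}^*=\frac{\hat{\mathcal L}}{s},\qquad s=1+\varepsilon\Gamma,\qquad\Gamma=\sum_{\ell=1}^{L-1}G_\ell,\qquad\varepsilon=\frac1N.\tag{1}$$

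Here $\hat{\mathcal L}$ is the average of $\frac12(y-f(x))^2$ over the batch. Training draws $B$ fresh examples at each step and sets

$$\theta_{k+1}=\theta_k-\eta\nabla\hat{\mathcal F}^*(\theta_k).\tag{2}$$

From here on, a subscript on $\theta$ counts steps. Our $\eta$ is the width-independent constant $\eta_0$ of Innocenti et al. (2026). BP is the case $\varepsilon=0$.

### 2.3 Long-run training with BP

The population loss is minimised on $\mathcal M=\{\theta:A_L\cdots A_1=\beta^\top\}$. On $\mathcal M$, the trace of its Hessian is the *sharpness*

$$\mathcal S=\mathbb E\|\nabla_\theta f\|^2=\sum_{\ell=1}^Lr_\ell G_\ell\Phi_{\ell-1}.$$

For a fixed network and $\eta\to0$, BP with label noise follows the gradient flow of $\mathcal S$ on $\mathcal M$ (Li et al., 2022). The natural clock for this flow is the slow time

$$\tau_k=\frac{k\eta^2\sigma^2}{4B}.$$

## 3. Long-run Dynamics of PC

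On $\mathcal M$, the expected energy is $\sigma^2/(2s)$. PC can lower it further by increasing $\Gamma$. This moves the weights by order $\eta/N$ per step, whereas the noise drift moves them by order $\eta^2/B$. Their ratio suggests the definitions

$$\rho=\frac{2B\varepsilon}{\eta},\qquad\mathcal R=\mathcal S-\rho\Gamma,\qquad\frac{d\bar\theta}{d\tau}=-P\nabla\mathcal R(\bar\theta),\tag{3}$$

where $P$ projects orthogonally onto the tangent space of $\mathcal M$. We call Eq. 3 the *slow flow*. For PC $\rho=2B/(\eta N)$, and for BP $\rho=0$.

Call an initialisation *regular* if $\max_\ell\|A_\ell\|\le4$, $G_1\ge1/2$ and $\|A_L\cdots A_1\|\le c_0$. Here $c_0>0$ is a small constant depending on $L$ and the data. The Gaussian initialisation is regular with probability tending to one as $N\to\infty$. From a regular initialisation, the population gradient flow of BP converges to a point of $\mathcal M$ (§A.3.1), which we take as $\bar\theta(0)$.

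> **Theorem 1 (Slow flow of PC, uniformly in width).** Fix the depth, the architecture, the data distribution and $\bar\rho,R,\bar\tau,\delta>0$. There is $\bar\eta>0$ such that the following holds for all $N$, $B$ and $\eta\le\bar\eta$ with $\rho\le\bar\rho$, and for every regular initialisation. With probability at least $1-\delta$,
> $$\|\theta_k-\bar\theta(\tau_k)\|\le\delta$$
> for all $k$ such that $\delta\le\tau_k\le\bar\tau$ and the slow flow satisfies $\max_\ell\|A_\ell\|\le R$ on $[0,\tau_k]$.

The proof is in §A.3. Uniformity is needed because keeping $\rho$ fixed as $\eta\to0$ sends the number of parameters to infinity. It also means that the theorem covers a fixed small learning rate with batch size proportional to width.

> ***Takeaway 1:*** *After fitting the data, BP descends the sharpness. PC descends the sharpness minus $\rho$ times the total sensitivity of the output to the hidden layers.*

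## 4. The Critical Width

For intuition, consider a single hidden layer. Then $\mathcal R=(\Phi_0-\rho)G_1+\Phi_1$, and fitting the data requires $G_1\Phi_1\ge b^2$. A minimum exists when $\rho<\Phi_0$. When $\rho>\Phi_0$, enlarging the readout and shrinking the features lowers $\mathcal R$ without bound. Deeper networks have a transition of the same kind.

> **Theorem 2 (Equilibria and their disappearance).** There is $\rho_c\in(0,\Phi_0]$, depending only on $L,r,\Phi_0$ and $b$, with the following properties.
>
> **(i)** A point of $\mathcal M$ is an equilibrium of the slow flow if and only if, for $1\le\ell\le L-1$,
> $$G_\ell\Phi_\ell=b^2,\qquad r_\ell\Phi_{\ell-1}-r_{\ell+1}\frac{\Phi_\ell^2}{\Phi_{\ell+1}}=\rho,\tag{4}$$
> where $\Phi_L=b^2$.
>
> **(ii)** If $0\le\rho<\rho_c$, Eq. 4 has an entrywise largest positive solution $\Phi^{(\rho)}$. Its hidden entries decrease strictly with $\rho$, and $\Phi^{(\rho)}\to\Phi^{(0)}$ as $\rho\to0$. Equilibria with this profile are local minima of $\mathcal R$ on $\mathcal M$. Every other equilibrium has a direction of negative curvature.
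>
> **(iii)** If $0\le\rho<\rho_c$, the feature kernels converge to $\Phi^{(\rho)}$ from a neighbourhood of these minima. There is $\rho_0>0$, independent of $N$, such that for $\rho\le\rho_0$ they also do so from every regular initialisation.
>
> **(iv)** If $\rho>\rho_c$, there is no equilibrium. Along every trajectory, $\Gamma\to\infty$ and $\mathcal S\to\infty$ at the end of its interval of existence.

The proof is in §A.4. For BP, Eq. 4 gives the geometric profile

$$\Phi^{(0)}_\ell=(\Phi_0/r)^{1-\ell/L}(rb^2)^{\ell/L},\qquad1\le\ell\le L-1.\tag{5}$$

For PC, the condition $\rho<\rho_c$ reads $N>N_c$, where the **critical width** is

$$N_c=\frac{2B}{\eta\rho_c}.$$

The noise level $\sigma$ sets the speed of the flow but has no effect on $N_c$.

### 4.1 Matching gradients, different networks

Theorems 1 and 2 combine into a statement about the discrete algorithm.

> **Corollary 1 (PC and BP from the Gaussian initialisation).** Fix $\rho,\delta,\Lambda>0$. There are $\bar\eta,\bar\tau>0$ such that, whenever $\eta\le\bar\eta$ and $2B/(\eta N)=\rho$, the following hold with probability at least $1-\delta$. Put $\bar k=\lfloor2\rho\bar\tau N/(\sigma^2\eta)\rfloor$.
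>
> **(i)** At step $\bar k$, the feature kernels of BP are within $\delta$ of $\Phi^{(0)}$.
>
> **(ii)** If $\rho\le\rho_0$, those of PC are within $\delta$ of $\Phi^{(\rho)}$.
>
> **(iii)** If $\rho>\rho_c$, PC has $\mathcal S>\Lambda$ at some step $k\le\bar k$. At that step its excess population loss is at most $\delta$, and over a fresh batch
> $$\mathbb E\|\nabla\hat{\mathcal F}^*-\nabla\hat{\mathcal L}\|^2\le\delta\,\mathbb E\|\nabla\hat{\mathcal L}\|^2.$$

The depth is fixed here, so $N/L$ can be arbitrarily large. The gradient agreement found by Innocenti et al. (2026) still holds. The remaining discrepancy is systematic, and it accumulates over a training time $\eta\bar k=O(N)$.

> ***Takeaway 2:*** *Below the critical width, PC moves to arbitrarily sharp minima. This can happen with near-optimal loss and with minibatch gradients almost equal to those of BP.*

## 5. Depth Scaling of the Critical Width

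Define two radii and a height by

$$a_0=\sqrt{\Phi_0/r},\qquad a_1=b\sqrt r,\qquad H=L\sqrt{\frac{\rho}{2r}}=L\sqrt{\frac{B}{r\eta N}}.$$

If we write $\Phi_\ell=\varphi(\ell/L)^2$, Eq. 4 formally becomes

$$\varphi\varphi''-\varphi'^2=H^2,\qquad\varphi(0)=a_0,\qquad\varphi(1)=a_1.$$

This describes a soap film spanning coaxial rings of radii $a_0$ and $a_1$, held a distance $H$ apart. Such a film is a catenoid, and it exists only if the rings are close enough.

To make the comparison rigorous, index the catenoids by $\kappa\ge\kappa_0=|\log(a_0/a_1)|$:

$$\varphi_\kappa(z)=\frac{a_0\sinh(\kappa(1-z))+a_1\sinh(\kappa z)}{\sinh\kappa},\qquad\mathcal H(\kappa)^2=\frac{2a_0a_1\kappa^2(\cosh\kappa-\cosh\kappa_0)}{\sinh^2\kappa}.\tag{6}$$

Values at $\kappa=0$ are defined by continuity. The catenoid $\varphi_\kappa$ has height $\mathcal H(\kappa)$. The endpoint $\kappa=\kappa_0$ has height zero and gives the BP profile.

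> **Theorem 3 (Catenoid bounds at finite depth).** Let $L\ge7$ and $H_c=L\sqrt{\rho_c/(2r)}$. Then
> $$\max_{\kappa\ge\kappa_0}\mathcal H(\kappa)e^{-\kappa/L}\le H_c\le\max_{\kappa\ge\kappa_0}\mathcal H(\kappa)e^{3\kappa/L}.\tag{7}$$
> Suppose that $H>0$ is smaller than the left side. Let $\kappa_+$ and $\kappa_-$ be the smallest solutions of $\mathcal H(\kappa)e^{-\kappa/L}=H$ and $\mathcal H(\kappa)e^{3\kappa/L}=H$, respectively. Then
> $$\varphi_{\kappa_+}(\ell/L)^2\le\Phi^{(\rho)}_\ell\le\varphi_{\kappa_-}(\ell/L)^2,\qquad1\le\ell\le L-1.$$

The upper and lower bounds meet at large depth.

> **Corollary 2 (Critical width of deep networks).** Let $L\to\infty$ with the data fixed. For the statements about profiles, let $N_c/N\to\vartheta\in(0,1)$ and $\ell/L\to z\in(0,1)$.
>
> **MLPs.** With $H_*=\max_\kappa\mathcal H(\kappa)$,
> $$N_c\sim\frac B\eta\,\frac{L^2}{H_*^2},\qquad\Phi_\ell^{(\rho)}\to\varphi_\kappa(z)^2,$$
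> where $\kappa$ is the smaller solution of $\mathcal H(\kappa)^2=\vartheta H_*^2$. If $\Phi_0=b=1$, then $H_*=\max_{t>0}2t/\cosh t\approx1.3255$.
>
> **Residual networks.**
> $$N_c\sim\frac B\eta\,\frac{L^4}{b^2\log^2L},\qquad\frac{\Phi_\ell^{(\rho)}}{\Phi_\ell^{(0)}}\to\left(\frac{1+\sqrt{1-\vartheta}}2\right)^{2z}.$$

Both results are proved in §A.5. Residual networks need more width for two reasons. Their hidden matrices learn $L$ times more slowly, which weakens the noise drift and stretches the film. Their readout is not slowed in the same way, which shrinks the output ring to radius $b/\sqrt L$.

> ***Takeaway 3:*** *At small learning rate, a stable equilibrium requires $\eta N/B$ to be at least of order $L^2$ for MLPs, and $L^4/\log^2L$ for residual networks.*

## 6. Discussion

### 6.1 Summary

In linear PCNs, the aspect ratio $L/N$ controls the error in a single update. Where training settles is controlled by $N_c/N$. The stable feature kernels of PC approach those of BP as this ratio tends to zero. They fall strictly below them when it lies between zero and one. Beyond one, there is no equilibrium.

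### 6.2 Implications

Lowering the learning rate and enlarging the batch usually make training safer. For PC, both raise the critical width, because sampling noise is what holds the weights in place. Moreover, a pair $(\eta,B)$ can have an equilibrium in a wide model and none in a narrower one. This qualifies the transfer of hyperparameters across widths in long runs.

The analysis also gives a remedy. Weight the output energy by $\nu>0$ and divide the update by $\nu$, as in the nudged PC used at scale by Forasassi et al. (2027). Eq. 1 then holds with $\varepsilon=\nu/N$. Theorems 1–3 apply with $\rho=2\nu B/(\eta N)$, so the critical width is multiplied by $\nu$. Corollary 2 thus says how small the nudge must be for a given depth, width and batch size.

### 6.3 Limitations and future directions

**Model class.** The results concern linear networks with scalar output, exact inference and plain SGD. We make no claim about nonlinear networks, Adam or weight decay, and we report no experiments.

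**Small learning rate.** The threshold $\bar\eta$ depends on $L$. Corollary 2 describes the small-step dynamics as the depth grows, and is not a joint limit at fixed $\eta$. In Corollary 1, $\bar\eta$ also depends on $\Lambda$. We do not describe what happens once the sharpness reaches order $1/\eta$.

**Basin of attraction.** Divergence for $\rho>\rho_c$ holds from every starting point. For $\rho_0<\rho<\rho_c$ we prove only local attraction, and the Gaussian initialisation may need more width than $N_c$ to reach the stable profile.

## A. Appendix

### A.1 General notation

Vectors, including the full parameter vector, carry the Euclidean norm. Matrices and multilinear maps carry the operator norm. $DF[u]$ is a directional derivative. Inequalities and exponentials of vectors are entrywise.

In §A.3 and §A.4, the positive constants $c,C$ and those in $O(\cdot)$ may depend on $L$, the data and the fixed parameters of the statement being proved. They never depend on $N$, $B$ or $\eta$ otherwise.

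### A.2 Related work

**Correspondences between PC and BP.** The closest work is Innocenti et al. (2026), whose parameterisation we adopt. Their theory concerns deterministic gradient flow, so the batch size does not appear. Whittington & Bogacz (2017) and Ishikawa et al. (2024) give other limits in which the gradients agree. Oliviers et al. (2026) compare the instantaneous changes in prediction under the two rules. Kinghorn et al. (2022) observed uneven weight growth in long PC runs, in a different setting. To our knowledge, the critical width and the catenoid profile have not been derived before.

**SGD near a manifold of minimisers.** The term $\mathcal S$ in Eq. 3 is due to Blanc et al. (2020) and Li et al. (2022), the latter building on Katzenberger (1991). The limit theorem of Li et al. is for fixed dimension. We follow their idea of tracking a projection of the iterates, but use an explicit second-order approximation to it, whose derivatives are bounded uniformly in width. For the initial fitting phase, Chizat et al. (2022) prove exponential convergence at infinite width. Lemma 1 is an elementary finite-width counterpart.

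**Equilibria of BP in linear networks.** Mulayoff & Michaeli (2020) describe the layerwise gains of the flattest minima. Ziyin et al. (2024) use the symmetry between adjacent layers to find the noise equilibria of SGD, and Xu et al. (2026) study the sharpness that SGD selects. We use the same symmetry, and do not claim the BP profile of Eq. 5 as new.

**The Gelfand problem.** In the variables $\log G_\ell$, Eq. 4 is a discrete relative of the Bratu–Gelfand equation $u''+\lambda e^u=0$. The monotone iteration and convexity arguments of §A.4.2 adapt classical methods for such equations (Keller & Cohen, 1967; Crandall & Rabinowitz, 1975).

### A.3 Derivation of the slow flow

Define

$$p(\theta)=\Sigma^{1/2}\big((A_L\cdots A_1)^\top-\beta\big),\qquad J=Dp,\qquad K=JJ^\top.$$

The population loss is $(\|p\|^2+\sigma^2)/2$, and $\mathcal S=\operatorname{tr}K$. Since $p=\Sigma^{1/2}(A_1^\top g_1-\beta)$, the first layer alone gives

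$$K\succeq G_1\Sigma.\tag{8}$$

On $\mathcal M$ we have $G_1\ge\|\beta\|^2/\|A_1\|^2$, so $\mathcal M=p^{-1}(0)$ is a smooth manifold and a closed set. The functions $p$ and $\Gamma$ are built from products of the $A_\ell$. Their derivatives of each order are therefore bounded independently of $N$ wherever $\max_\ell\|A_\ell\|$ is bounded.

#### A.3.1 The fitting phase

At the Gaussian initialisation, the following limits hold in probability. The norms $\|A_1\|$ and $\|A_L\|$ tend to $1$, and each square Gaussian block has norm tending to $2$. Conditioning on one layer at a time, $G_1$ tends to $1$ for MLPs and to $(1+1/L)^{L-2}$ for residual networks. Finally, $A_1^\top g_1$ is conditionally $\mathcal N(0,G_1I_D/N)$ and so tends to zero. The initialisation is thus regular with probability tending to one.

**Lemma 1.** *If $c_0$ is small enough, the flow $\dot\theta=-J^\top p$ from any regular initialisation has length at most $C$. It converges to some $\bar\theta(0)\in\mathcal M$, with $\|\theta(t)-\bar\theta(0)\|\le Ce^{-ct}$.*

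*Proof.* Near the initial point, the speed and the Lipschitz constant of $G_1$ are bounded. Hence $G_1\ge1/4$ up to a time $t_0>0$ that does not depend on $c_0\le1$. Since $\dot p=-Kp$, Eq. 8 gives $\|p(t_0)\|\le(b+Cc_0)e^{-ct_0}$. For small $c_0$ this is at most $b-c$.

The norm of $p$ never increases, so $\|\Sigma^{1/2}A_1^\top g_1\|\ge c$ for $t\ge t_0$. Let $l(t)$ be the length travelled. Then $\|A_1\|\le4+l$, and so $\lambda_{\min}(K)^{1/2}\ge c/(4+l)$ at all times. Therefore

$$-\frac{d\|p\|}{dt}=\frac{\|J^\top p\|^2}{\|p\|}\ge\frac{c\,\dot l}{4+l}.$$

Integrating bounds $\log(4+l)$ by a constant. Thus $K\succeq cI$ throughout, and both $p$ and $\dot\theta$ decay exponentially. ∎

#### A.3.2 One step of SGD

Put $T=\eta/B$ and $h=\eta T$, so that $T\le\eta$ and $\varepsilon=\rho T/2$. With $\tilde x=\Sigma^{-1/2}x$, define

$$\zeta=\frac1B\sum_{i=1}^B(p\cdot\tilde x_i-\sigma\xi_i)\tilde x_i-p.$$

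The increment in Eq. 2 is

$$\Delta=J^\top v+w,\qquad v=-\frac\eta s(p+\zeta),\qquad w=\frac{\eta\varepsilon\hat{\mathcal L}}{s^2}\nabla\Gamma.\tag{9}$$

Expectations of one-step quantities are conditional on the current iterate. The vector $\zeta$ is an average of $B$ independent, bounded, centred vectors. So $\mathbb E\|\zeta\|^j\le CB^{-j/2}$ for $j\le8$, and $\mathbb E\zeta\zeta^\top=(\sigma^2I+O(\|p\|^2))/B$. Wherever the layer norms are bounded, it follows that $\|\Delta\|\le C\eta$, $\|w\|\le Ch$, and

$$\mathbb Evv^\top=h\sigma^2I+O(\eta^2\|p\|^2+hT),\qquad\mathbb Ew=\frac{h\sigma^2}4\rho\nabla\Gamma+O(h\|p\|^2+hT).\tag{10}$$

#### A.3.3 An approximate projection

Let $\mathcal M_R$ be the part of $\mathcal M$ where $\max_\ell\|A_\ell\|\le R$. By Eq. 8, there is $d_0>0$, independent of $N$, such that $K\succeq cI$ within distance $d_0$ of $\mathcal M_R$. In this neighbourhood put $J^+=J^\top K^{-1}$ and $P=I-J^+J$. For $a,a'\in\mathbb R^D$, define

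$$m(a,a')=\tfrac12\big(DJ^+[J^\top a]a'+DJ^+[J^\top a']a\big),\qquad q(a,a')=\int_0^\infty m(e^{-tK}a,e^{-tK}a')\,dt.$$

The symmetric bilinear map $q$ solves $q(Ka,a')+q(a,Ka')=m(a,a')$. Set

$$\Pi(\theta)=\theta-J^+p+q(p,p).$$

The only inversions involved are those of $K$ and $K\otimes I+I\otimes K$. The first three derivatives of $\Pi$ are therefore bounded independently of $N$.

**Lemma 2.** *For any orthonormal basis $(e_i)$ of $\mathbb R^D$,*

$$D\Pi=P+O(\|p\|),\qquad D\Pi[J^\top p]=O(\|p\|^3),\qquad\sum_iD^2\Pi[J^\top e_i,J^\top e_i]=-\tfrac12P\nabla\mathcal S+O(\|p\|).$$

*Proof.* Differentiation gives

$$D\Pi[u]=Pu-DJ^+[u]p+2q(Ju,p)+Dq[u](p,p),$$

which proves the first claim. For $u=J^\top p$, the first term vanishes. The next two cancel, because $2q(Kp,p)=m(p,p)$. This proves the second claim.

The sum in the third claim does not depend on the basis. At the point considered, choose $Ke_i=\lambda_ie_i$ and put $u_i=J^\top e_i$. Then $q(e_i,e_i)=DJ^+[u_i]e_i/(2\lambda_i)$, so

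$$\begin{aligned}D^2\Pi[u_i,u_i]&=-J^+D^2p[u_i,u_i]-2\lambda_iDJ^+[u_i]e_i+2\lambda_i^2q(e_i,e_i)+O(\|p\|)\\&=-J^+D^2p[u_i,u_i]-\lambda_iDJ^+[u_i]e_i+O(\|p\|).\end{aligned}$$

Differentiating $J^+=J^\top K^{-1}$ and $JJ^+=I$ gives the two orthogonal components of $DJ^+$:

$$DJ^+[u]=P\,DJ[u]^\top K^{-1}-J^+DJ[u]J^+.$$

Since $\lambda_iJ^+e_i=u_i$, substitution cancels the term $J^+D^2p[u_i,u_i]$. What remains is $-P\nabla^2(e_i\cdot p)\nabla(e_i\cdot p)+O(\|p\|)$. Sum over $i$ and use $\mathcal S=\sum_i\|\nabla(e_i\cdot p)\|^2$. ∎

Now expand $\Pi(\theta+\Delta)$ to second order. The expected remainder is at most $C\mathbb E\|\Delta\|^3\le C(\eta^3\|p\|^3+h^{3/2})$. Eqs. 9–10 and Lemma 2 give

$$\Pi(\theta_{k+1})-\Pi(\theta_k)=-\frac{h\sigma^2}4P\nabla\mathcal R(\theta_k)+M_k+Q_k.\tag{11}$$

Here $M_k$ is a martingale difference and, with $p_k=p(\theta_k)$,

$$\begin{aligned}\mathbb E\|M_k\|^2&\le C\big(h\|p_k\|^2+\eta^4\|p_k\|^4+h^2\big),\\\|Q_k\|&\le C\big(\eta\|p_k\|^3+\eta^2\|p_k\|^2+h\|p_k\|+h^{3/2}+hT\big).\end{aligned}\tag{12}$$

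The variance bound uses $D\Pi\,J^\top=O(\|p\|)$ for the linear term and $\mathbb E\|\Delta\|^4\le C(\eta^4\|p\|^4+h^2)$ for the rest.

#### A.3.4 Proof of Theorem 1

Fix a small $\alpha>0$. By Lemma 1, there is a time $t_1=t_1(\alpha)$ at which the gradient flow has both $\|p\|$ and $\|\theta-\bar\theta(0)\|$ at most $\alpha/2$. Near its path, Eq. 9 equals $-\eta J^\top p+O(\eta^2)$ plus a centred term of size $O(\eta)$. By the inequalities of Doob and Grönwall, SGD stays within $O(\sqrt\eta)$ of this path, in probability, for $\lceil t_1/\eta\rceil$ steps. These steps take slow time $O(t_1\eta)$, and the slow flow has bounded speed on $\mathcal M_R$. We may therefore restart the step count and assume that $\|p_0\|\le\alpha$ and $\|\theta_0-\bar\theta(0)\|\le\alpha$.

Let $n=\lceil4\bar\tau/(\sigma^2h)\rceil$. Let $k_*$ be the smaller of $n$ and the first step at distance at least $d_0/2$ from $\mathcal M_R$. For $k<k_*$, Eq. 9 gives

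$$p_{k+1}=(I-\eta K/s)p_k-\eta K\zeta/s+O\big(h+\eta^2\|p_k\|^2+\eta^2\|\zeta\|^2\big).$$

Call the first term $a$ and the rest $a'$. Then $\|a\|\le(1-c\eta)\|p_k\|$, and

$$\|a+a'\|^4\le\|a\|^4+4\|a\|^2a\cdot a'+C(\|a\|^2\|a'\|^2+\|a'\|^4).$$

Taking expectations and then using Young's inequality gives, for small $\eta$,

$$\mathbb E\|p_{k+1}\|^4\le(1-2c\eta)\|p_k\|^4+Ch\|p_k\|^2+Ch^2\le(1-c\eta)\|p_k\|^4+C\eta T^2.\tag{13}$$

Iterating Eq. 13 and applying Jensen's inequality, we obtain the unconditional bounds

$$\mathbb E\sum_{k<k_*}\|p_k\|^j\le C\left(\frac{\alpha^j}\eta+\frac{T^{j/2}}h\right),\qquad1\le j\le4.$$

Substituting them into Eq. 12 yields

$$\mathbb E\sum_{k<k_*}\|Q_k\|\le C(\alpha^3+\sqrt\eta),\qquad\mathbb E\sum_{k<k_*}\|M_k\|^2\le C\eta.$$

Eq. 13 also shows that $\|p_k\|^4+C\eta T^2(n-k)$, stopped at $k_*$, is a nonnegative supermartingale. Its initial value is at most $\alpha^4+C\eta$. Hence $\max_{k\le k_*}\|p_k\|\le\sqrt\alpha$, except with probability at most $\alpha^2+C\eta/\alpha^2$.

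Sum Eq. 11 and use $\Pi(\theta)-\theta=O(\|p\|)$. By the inequalities of Markov and Doob, with probability at least $1-C(\alpha^2+\sqrt\eta/\alpha^2)$,

$$\Big\|\theta_k-\bar\theta(0)+\frac{h\sigma^2}4\sum_{j<k}P\nabla\mathcal R(\theta_j)\Big\|\le C\sqrt\alpha\qquad\text{for all }k\le k_*.$$

While the slow flow stays in $\mathcal M_R$, the points $\bar\theta(\tau_k)$ satisfy the same relation with error $O(h)$. The field $P\nabla\mathcal R$ is $C$-Lipschitz on balls of radius $d_0$ centred on $\mathcal M_R$. Induction on $k$ with the discrete Grönwall inequality now gives $\|\theta_k-\bar\theta(\tau_k)\|\le C(\sqrt\alpha+h)$. For small $\alpha$ and $\eta$ this is below $d_0/2$, so the iterates are not stopped early. Choosing first $\alpha$ and then $\bar\eta$ completes the proof. ∎

### A.4 Derivation of the critical width

#### A.4.1 Reduction to one variable per layer

Let $C_\ell=A_\ell\cdots A_1\Sigma(A_\ell\cdots A_1)^\top$, which has trace $\Phi_\ell$ and rank at most $D$. On $\mathcal M$ we have $g_\ell^\top C_\ell g_\ell=b^2$. Thus $G_\ell>0$, and

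$$E_\ell=r_{\ell+1}G_{\ell+1}\left(\Phi_\ell-\frac{b^2}{G_\ell}\right)\ge0,\qquad1\le\ell\le L-1.$$

Put $E=\sum_\ell E_\ell$ and $E_0=0$. Let $u_\ell=\log G_\ell$, with fixed boundary values $u_0=\log(b^2/\Phi_0)$ and $u_L=0$. Then

$$\mathcal R=V(u)+E,\qquad V(u)=V_0(u)-\rho\sum_{\ell=1}^{L-1}e^{u_\ell},\qquad V_0(u)=b^2\sum_{\ell=1}^Lr_\ell e^{u_\ell-u_{\ell-1}}.$$

**Lemma 3.** *On $\mathcal M$, $\;E+\|\nabla V(u)\|\le C\max_\ell\|A_\ell\|\,\|P\nabla\mathcal R\|$.*

*Proof.* Let $Z$ be an orthogonal projector of rank at most $D$. Replace $A_\ell$ by $e^{-tZ/2}A_\ell$ and $A_{\ell+1}$ by $A_{\ell+1}e^{tZ/2}$. This curve lies in $\mathcal M$, and its initial speed in parameter space is at most $C\max_j\|A_j\|$. Among the kernels, it changes only $G_\ell$ and $\Phi_\ell$. At $t=0$,

$$\frac{d\mathcal R}{dt}=(r_\ell\Phi_{\ell-1}-\rho)\,g_\ell^\top Zg_\ell-r_{\ell+1}G_{\ell+1}\operatorname{tr}(ZC_\ell).$$

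If $Z$ projects onto the orthogonal complement of $g_\ell$ within $\operatorname{span}(g_\ell)+\operatorname{range}(C_\ell)$, this derivative is $-E_\ell$. If $Z$ projects onto $g_\ell$, it is $\partial_\ell V+E_{\ell-1}$. Each derivative is bounded by the speed times $\|P\nabla\mathcal R\|$. ∎

Equilibria therefore have $E=0$ and $\nabla V=0$. The converse also holds, because a zero of $E$ is a minimum of $E$ on $\mathcal M$. With $\Phi_\ell=b^2e^{-u_\ell}$,

$$e^{-u_\ell}\partial_\ell V=r_\ell\Phi_{\ell-1}-r_{\ell+1}\Phi_\ell^2/\Phi_{\ell+1}-\rho.\tag{14}$$

This proves Theorem 2(i).

Every $u\in\mathbb R^{L-1}$ occurs with $E=0$. For a unit vector $e$, take $A_1=G_1^{-1/2}e\beta^\top$, $A_L=G_{L-1}^{1/2}e^\top$, and $A_\ell=(G_{\ell-1}/G_\ell)^{1/2}I$ in between. Moreover, at any point with $E=0$, scalar rescalings of the layers move $u$ freely while preserving $E=0$. Local minima and directions of negative curvature of $V$ thus carry over to $\mathcal R$.

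#### A.4.2 The equilibria

The function $V_0$ has positive definite Hessian and superlinear growth. So $\mathcal A=\nabla V_0$ is a diffeomorphism of $\mathbb R^{L-1}$. It satisfies the comparison principle

$$\mathcal A(u)\le\mathcal A(u')\implies u\le u'.\tag{15}$$

Indeed, suppose that $d=u-u'$ has a positive maximum, first attained at $\ell$. Then $d_\ell>d_{\ell-1}$ and $d_\ell\ge d_{\ell+1}$, which forces $\mathcal A(u)_\ell>\mathcal A(u')_\ell$.

**Existence.** Critical points of $V$ solve $\mathcal A(u)=\rho e^u$. Call $u$ a *supersolution* if $\mathcal A(u)\ge\rho e^u$, and let $\rho_c$ be the supremum of the $\rho$ for which one exists. The point $\mathcal A^{-1}(\mathbf 1)$ shows that $\rho_c>0$. Eq. 14 at $\ell=1$ shows that $\rho_c\le\Phi_0$.

For $0\le\rho<\rho_c$, iterate $u\mapsto\mathcal A^{-1}(\rho e^u)$ from $\mathcal A^{-1}(0)$. By Eq. 15 the iterates increase and stay below every supersolution. They converge to a solution $u^\rho$ that lies below every supersolution. This gives the largest profile $\Phi^{(\rho)}=b^2e^{-u^\rho}$. The solution $u^\rho$ is nondecreasing in $\rho$, and $u^\rho=\mathcal A^{-1}(\rho e^{u^\rho})\to\mathcal A^{-1}(0)$ as $\rho\to0$.

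**Stability.** Write $\partial_\ell V=\omega_\ell(1-\mathcal T_\ell)$, where $\omega_\ell=b^2r_\ell e^{u_\ell-u_{\ell-1}}$ and

$$\mathcal T_\ell(u)=\frac{r_{\ell+1}}{r_\ell}e^{u_{\ell+1}-2u_\ell+u_{\ell-1}}+\frac{\rho\,e^{u_{\ell-1}}}{b^2r_\ell}.$$

Each $\mathcal T_\ell$ is convex. At a critical point, the Hessian of $V$ is $W=-\operatorname{diag}(\omega)D\mathcal T$. It is symmetric with nonpositive off-diagonal entries.

Take $\rho<\rho'<\rho_c$ and $d=u^{\rho'}-u^\rho\ge0$. Convexity gives $D\mathcal T(u^\rho)d\le\mathcal T(u^{\rho'})-\mathbf 1<0$, so $Wd>0$. The signs of the off-diagonal entries then force $d>0$, which is the strict monotonicity in $\rho$. The matrix $\operatorname{diag}(d)W\operatorname{diag}(d)$ is strictly diagonally dominant with positive diagonal. Hence $W\succ0$ at $u^\rho$.

Let $u$ be any other solution, and now put $d=u-u^\rho\ge0$. Convexity gives $D\mathcal T(u)d\ge0$, so $Wd\le0$ at $u$. At the first maximiser of $d$, we have $d_\ell>0$ and the second difference of $d$ is negative. Strict convexity of the exponential makes the inequality strict there. Thus $d^\top Wd<0$, which completes Theorem 2(ii).

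**Above the threshold.** For $\rho>\rho_c$,

$$\inf_u\|\nabla V(u)\|>0.\tag{16}$$

To see this, suppose that $\|\nabla V(u)\|\le\delta\le1$. Then $\mathcal A(u)\ge-\mathbf 1$, so Eq. 15 gives $e^{u_\ell}\ge c$. Hence $\mathcal A(u)\ge(\rho-\delta/c)e^u$, which requires $\delta\ge c(\rho-\rho_c)$.

#### A.4.3 The dynamics

**Lemma 4.** *Let the slow flow start in $\mathcal M_{R_0}$, and fix $\Lambda,\delta>0$. While $\mathcal R\ge-\Lambda$, the flow continues to exist and $\max_\ell\|A_\ell\|^2\le C(1+\tau)$. If also $E+\|\nabla V\|\ge\delta$ on $[0,\tau]$, then $\tau$ is bounded independently of $N$.*

*Proof.* Initially $|\mathcal R|\le C$. Since $-d\mathcal R/d\tau=\|d\bar\theta/d\tau\|^2$, Cauchy–Schwarz gives $\|\bar\theta(\tau)-\bar\theta(0)\|^2\le\tau(C+\Lambda)$. This proves the first claim. Lemma 3 then gives $-d\mathcal R/d\tau\ge c\delta^2/(1+\tau)$, and so $c\delta^2\log(1+\tau)\le C+\Lambda$. ∎

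*Proof of Theorem 2(iv).* By Eq. 16 and Lemma 4, $\mathcal R$ falls below every level $-\Lambda$. The time this takes, and the layer norms up to that time, are bounded independently of $N$ for given $R_0$ and $\Lambda$. Since $\rho\Gamma\ge-\mathcal R$, we have $\Gamma\to\infty$. Since $\mathcal S\ge V_0(u)$ and $V_0$ is coercive, $\mathcal S\to\infty$ as well. ∎

*Proof of Theorem 2(iii).* Choose a bounded convex open set $U\ni u^\rho$ on whose closure $V$ has positive definite Hessian. Suppose that initially $u\in U$ and $\mathcal R<\min_{\partial U}V$. These conditions define a neighbourhood of the equilibria with profile $\Phi^{(\rho)}$. Because $V\le\mathcal R$, the flow keeps $u$ in $U$, and so $\mathcal R\ge V(u^\rho)$.

While $\mathcal R\ge V(u^\rho)+\delta$, either $E\ge\delta/2$ or $V(u)\ge V(u^\rho)+\delta/2$. By compactness of $\overline U$, $E+\|\nabla V\|$ is then bounded away from zero. Lemma 4 shows that this lasts for a time bounded independently of $N$. Hence $u\to u^\rho$ and $E\to0$, so $\Phi\to\Phi^{(\rho)}$.

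For regular initialisations, Lemma 1 gives $\mathcal S(\bar\theta(0))\le C_1$. Take $U=\{V_0<C_1+1\}$. For all small $\rho$, we have $u^\rho\in U$, the Hessian of $V$ is positive definite on $\overline U$, and $\min_{\partial U}V>C_1\ge\mathcal R(\bar\theta(0))$. The preceding argument then applies. ∎

*Proof of Corollary 1.* Since $N\ge2/(\rho\bar\eta)$, the initialisation is regular with high probability once $\bar\eta$ is small. The proofs above give $\bar\tau$ and $R$, independent of $N$, within which the slow flow attains each stated condition on the kernels or the sharpness, with room to spare. In case (iii) we may increase $\Lambda$ beyond $C_1+1$, so that the hitting time is also bounded away from zero. The kernels, the sharpness and the loss are $C$-Lipschitz near $\mathcal M_R$. Theorem 1, with a small enough tolerance, transfers these conditions to SGD.

Near $\mathcal M_R$, Eq. 1 gives $\|\nabla\hat{\mathcal F}^*-\nabla\hat{\mathcal L}\|\le C/N$, while $\mathbb E\|\nabla\hat{\mathcal L}\|^2=\mathbb E\|J^\top(p+\zeta)\|^2\ge c/B$. The ratio of mean squares is at most $CB/N^2=O(\eta/N)$. ∎

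### A.5 Derivation of the depth scalings

#### A.5.1 Proof of Theorem 3

Put $X_0=a_0^2$, $X_L=a_1^2$, and $X_\ell=b^2e^{-u_\ell}$ in between. For both architectures, Eq. 4 becomes

$$\mathcal D(X)_\ell:=X_{\ell-1}-\frac{X_\ell^2}{X_{\ell+1}}=\frac{2H^2}{L^2},\qquad1\le\ell\le L-1.\tag{17}$$

By Eq. 14, supersolutions are the positive profiles with $\mathcal D(X)\ge2H^2/L^2$.

The function $\varphi_\kappa$ solves $\varphi''=\kappa^2\varphi$, so $\kappa^2\varphi^2-\varphi'^2$ is constant. Evaluation at $z=0$ shows that this constant is $\mathcal H(\kappa)^2$. For $\kappa>\kappa_0$, it follows that $\varphi_\kappa(z)=(\mathcal H/\kappa)\cosh(\kappa(z-z_0))$ for some real $z_0$.

Let $Y^\kappa_\ell=\varphi_\kappa(\ell/L)^2$ and $\lambda=\kappa/L$. The identity $\cosh(t+\lambda)\cosh(t-\lambda)=\cosh^2t+\sinh^2\lambda$ gives

$$Y_{\ell-1}Y_{\ell+1}=(Y_\ell+\chi)^2,\qquad\chi=\frac{\mathcal H^2}{L^2}\left(\frac{\sinh\lambda}\lambda\right)^2\le Y_\ell\sinh^2\lambda.$$

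Thus $\mathcal D(Y)_\ell=\chi(2Y_\ell+\chi)/Y_{\ell+1}$. We also have $e^{-2\lambda}\le Y_\ell/Y_{\ell+1}\le e^{2\lambda}$, $\;1\le(\sinh\lambda)/\lambda\le e^\lambda$, and $1+\frac12\sinh^2\lambda\le e^{2\lambda}$. Therefore

$$\frac{2\mathcal H(\kappa)^2}{L^2}e^{-2\kappa/L}\le\mathcal D(Y^\kappa)_\ell\le\frac{2\mathcal H(\kappa)^2}{L^2}e^{6\kappa/L}.\tag{18}$$

At $\kappa=\kappa_0$, all three quantities vanish.

**Lower bounds.** By Eq. 18, $Y^\kappa$ is a supersolution whenever $H\le\mathcal H(\kappa)e^{-\kappa/L}$. This gives the lower bound on $H_c$. The profile $\Phi^{(\rho)}$ lies above the profile of every supersolution, so $\Phi^{(\rho)}_\ell\ge Y_\ell^{\kappa_+}$.

**Upper bounds.** Let $X$ be any positive solution of Eq. 17 with $H>0$. Define $\kappa_-$ as in the theorem, with $\kappa_-=\infty$ if its equation has no solution. By Eq. 15, $X\le Y^{\kappa_0}$. For $0<z<1$, the ratio $\sinh(\kappa z)/\sinh\kappa$ decreases to zero as $\kappa$ grows, because $t\coth t$ is increasing. So there is a largest $\kappa$ with $X\le Y^\kappa$, and for it equality holds at some interior $\ell$.

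The quantity $\mathcal D(X)_\ell$ is increasing in $X_{\ell-1}$ and $X_{\ell+1}$. At the point of contact, therefore,

$$\frac{2H^2}{L^2}=\mathcal D(X)_\ell\le\mathcal D(Y^\kappa)_\ell\le\frac{2\mathcal H(\kappa)^2}{L^2}e^{6\kappa/L}.$$

This gives the upper bound on $H_c$. It also gives $\kappa\ge\kappa_-$, and so $X\le Y^{\kappa_-}$. Finally, $\mathcal H(\kappa)=O(\kappa e^{-\kappa/2})$, so both maxima in Eq. 7 are attained when $L\ge7$. ∎

#### A.5.2 Proof of Corollary 2

By definition, $N_c=BL^2/(r\eta H_c^2)$ and $N_c/N=H^2/H_c^2$.

**MLPs.** Here $\mathcal H$ does not depend on $L$. By its exponential decay, both functions maximised in Eq. 7 converge to it uniformly. Hence $H_c\to H_*$. For $\kappa>\kappa_0$,

$$(\log\mathcal H^2)''=-\frac2{\kappa^2}+\frac2{\sinh^2\kappa}+\frac{1-\cosh\kappa_0\cosh\kappa}{(\cosh\kappa-\cosh\kappa_0)^2}<0.$$

So $\mathcal H$ rises strictly to a unique maximum and then falls. Both $\kappa_+$ and $\kappa_-$ therefore converge to the smaller solution of $\mathcal H^2=\vartheta H_*^2$, and Theorem 3 gives the profile. If $a_0=a_1=1$, Eq. 6 reduces to $\mathcal H(\kappa)=\kappa/\cosh(\kappa/2)$.

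**Residual networks.** Now $a_1=b/\sqrt L$ and, for large $L$, $a_0=a_1e^{\kappa_0}$ with $\kappa_0=\log L+O(1)$. Writing $\kappa=\kappa_0+t$ in Eq. 6 gives

$$\frac{\mathcal H(\kappa)^2}{a_1^2\kappa_0^2}=4e^{-t}(1-e^{-t})\left(1+\frac t{\kappa_0}\right)^2\frac{1-e^{-\kappa-\kappa_0}}{(1-e^{-2\kappa})^2}.$$

This converges to $4e^{-t}(1-e^{-t})$ uniformly in $t\ge0$. The same is true after multiplication by $e^{-2\kappa/L}$ or $e^{6\kappa/L}$. The limit increases strictly to its maximum of $1$ at $t=\log2$. Eq. 7 thus gives $H_c^2\sim b^2\log^2L/L$, which is the stated formula for $N_c$.

It also follows that $\kappa_\pm-\kappa_0$ converge to the smaller solution of $4e^{-t}(1-e^{-t})=\vartheta$. This solution has $e^{-t}=(1+\sqrt{1-\vartheta})/2$. For bounded $t$ and $z$ in a compact subset of $(0,1)$, Eq. 6 gives $\varphi_\kappa(z)=(1+o(1))a_0e^{-\kappa z}$, while $\varphi_{\kappa_0}(z)=a_0e^{-\kappa_0z}$. By Theorem 3, the ratio of the PC and BP feature kernels tends to $e^{-2tz}$. ∎
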